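# Learning Commutative Regular Languages with Optimal Mistake and Sample Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data a polynomial-time algorithm needs to infer a commutative regular language whose minimal DFA has $n$ states over $k$ letters. For each fixed $k$, we give an algorithm that converges to the minimal commutative automaton on every presentation after at most $n+o(n)$ mistakes. Every learner can be forced to make $n$ mistakes, and the previous polynomial-time bound was $O(n^k\log n)$. We then give an algorithm, polynomial in $k$ as well, whose characteristic samples have $n/2+o(n)$ words for fixed $k$ and $O(n)$ words for $k=O(\log n)$. These bounds are also optimal.

## 1 Introduction

Commutative regular languages cannot be identified from positive data alone. Cano Gómez and Álvarez [4] proved that their algorithm CRPNI identifies them from positive and negative data, by exhibiting a characteristic sample. CRPNI converges to the *minimal commutative automaton* (minimal CDFA), a product of one unary automaton per letter. This product can have $n^k$ states when the minimal DFA has $n$ states [11], and the sample of [4] contains a word for each of its final states. For the language of words whose length is not divisible by $n$, this means $(n-1)n^{k-1}$ words.

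Other work gives better or different guarantees. For arbitrary DFAs, RPNI [16] has characteristic samples of $O(kn^2)$ words. Birkendorf, Böker and Simon [3] learn DFAs efficiently from fewer than $kn^2$ smallest counterexamples, and inefficiently from $O(kn\log n)$. When examples arrive in an arbitrary order, no learner with DFA hypotheses and polynomial update time makes only polynomially many mistakes on all regular languages [2,17]. For commutative languages and fixed $k$, Abe [1] gave a polynomial-time predictor with $O(n^k\log n)$ mistakes, using a different class of representations. Helmbold, Sloan and Warmuth [9] learned a subclass by means of integer lattices. Ishigami and Tani [12] showed that the VC-dimension of the whole class is only $(1+o(1))n$.

We close the gap between the bounds of [1] and [12].

**Theorem 1.** *Fix $k$. There is a learner with polynomial update time that makes at most $n+O(n/\log n)$ mistakes on any sequence of examples of any commutative language with $n\ge2$ states. Its hypotheses are CDFAs consistent with all examples seen, and they change only after a mistake. On every complete presentation it converges to the minimal CDFA. Conversely, every learner makes $n$ mistakes on some commutative language with at most $n$ states.*

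We also determine the best size of characteristic samples.

**Theorem 2.** *There is an algorithm, polynomial in $k$ and the size of the sample, that returns a DFA for a commutative language consistent with the sample. Every commutative language with $n\ge2$ states has a characteristic sample for it, whose words have length at most $3n$. With $r=k/\log n$, the number of words is at most*

*(a) $O\big(n(1+r\log^2(2+r))\big)$, with an absolute constant;*

*(b) $n/2+o(n)$, for each fixed $k$.*

*Conversely, every learner, efficient or not, needs $(n-1)/2$ words for some commutative language with at most $n$ states. The order of (a) is optimal whenever $k\le2^{\sqrt{\log n}}$.*

Neither algorithm is given $n$. Section 2 fixes the notation. Sections 3 and 4 prove Theorems 1 and 2. Each begins with the lower bound, then describes the algorithm and proves its convergence.

## 2 Preliminaries

### 2.1 Commutative Languages and Automata

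Let $\Sigma=\{a_1,\dots,a_k\}$. The *vector* of a word lists the numbers of occurrences of its letters. We regard a commutative language as a set $L\subseteq\mathbb N^k$. Write $x\sim y$ if $x+z\in L\Leftrightarrow y+z\in L$ for all $z\in\mathbb N^k$. The classes of this congruence are the states of the minimal DFA, and "the states of $L$" always means these classes.

A CDFA [4] is a product of $k$ unary automata, the $i$-th reading only $a_i$, with an arbitrary set of final states. In the minimal CDFA, the $i$-th factor consists of the classes of the multiples of the unit vector $e_i$. For fixed $k$, it is computable in polynomial time from any DFA for $L$.

Inequalities and rounding of vectors are coordinatewise. We put $|x|=\sum_ix_i$ and $[x,y]=\{z\in\mathbb Z^k:x\le z\le y\}$. Logarithms are binary.

### 2.2 Models of Inference

In the incremental model [17], a deterministic learner receives labelled words one at a time. A *mistake* is an example misclassified by its current hypothesis. The update time is measured in the total size of the examples received. A *complete presentation* lists every word.

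A *sample* is a finite set of labelled words in which words with the same vector have the same label. A sample of $L$ is *characteristic* for a learner if the learner returns an automaton for $L$ on every sample of $L$ containing it [7,10].

### 2.3 Lattices

A *lattice* is a subgroup of $\mathbb Z^k$, of any rank. We use three standard facts.

- **(L1)** A lattice generated by vectors with entries in $[-R,R]$ has a basis with entries in $[-kR,kR]$. Indeed, it has a basis whose members are combinations, with coefficients in $[0,1]$, of a maximal independent set of generators.
- **(L2)** For fixed $k$ and $R\ge2$, a strictly increasing chain of such lattices has length $O(\log R)$. Each step raises the rank or at least halves the covolume, which lies between $1$ and $(\sqrt kR)^k$.
- **(L3)** (Steinitz lemma [8].) In a normed space of dimension at most $k$, vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $k$.

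## 3 Inference from Arbitrary Presentations

In this section $k$ is fixed, and constants may depend on it.

**Proposition 1.** *Every learner makes $n$ mistakes on some commutative language with at most $n$ states.*

*Proof.* Present $a_1^0,\dots,a_1^{n-1}$ and contradict every prediction. The labels are realised by a language in which membership depends only on the length modulo $n$. ∎

### 3.1 Description of the Algorithm LINK

A learner that knew $\sim$ would make at most one mistake per class. LINK uses polynomially many simple rules, each of which claims that certain vectors are equivalent. It combines them by the method of specialists [6].

A *move* is a symmetric relation on $\mathbb N^k$ of one of two kinds.

- The *translation* $(a,b)$ relates $a+g$ and $b+g$ for every $g\in\mathbb N^k$.
- The *lattice move* $(t,\Lambda)$ relates all $x,y\ge t$ with $x-y\in\Lambda$. The lattice is given by a basis.

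The *size* of a move is the largest absolute value of an entry in its description. A set of moves *joins* two vectors inside a box if the box contains a path between them whose steps are instances of these moves.

A *fold* $\rho$ is given by integers $c_i\ge0$ and $d_i\ge1$. It leaves a coordinate $x_i<c_i$ unchanged, and otherwise replaces it by $c_i+((x_i-c_i)\bmod d_i)$.

A *rule of size $M$* consists of the integer $M$, a fold with all $c_i+d_i\le M$, and at most six moves of size at most $M$. It *links* $x$ and $y$ if its moves join $\rho(x)$ and $\rho(y)$ inside $[0,M]^k$. There are $N^{O(k^2)}$ rules of size at most $N$, for $N\ge2$.

A move is *valid* if it relates only equivalent vectors, and a fold is valid if $\rho(x)\sim x$ for all $x$. A rule is valid if its fold and moves are. If $L$ has at most $n$ states, there is a valid fold with all $c_i+d_i\le n$.

LINK records all examples and *stores* the vectors of some of them. When $m$ vectors are stored, put $N=m^2$. Every rule of size at most $N$ has a weight. If a rule links $x$ to a stored vector, it votes on $x$ for the label of the earliest such vector. Otherwise it abstains. Let $V(x)$ be the label receiving the greater weight, or $0$ in a tie.

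To define the hypothesis, let $T$ be the least number $2^{2^j}$, $j\ge0$, exceeding all coordinates of stored vectors. Put $\pi=N!$ if $N!\le T$, and $\pi=1$ otherwise. The hypothesis is the CDFA whose state after reading $x$ is the image $\hat x$ of $x$ under the fold with $c_i=T$ and $d_i=\pi$. A state that is a stored vector receives its stored label. Every other state $q$ receives the label $V(q)$.

**Algorithm 1.** LINK, update on a new example

1. Record the example.
2. **while** the hypothesis misclassifies a recorded example $x$ **do**
   - If $V(x)$ is wrong, double the weight of each rule that votes correctly on $x$, and set to $0$ the weight of each rule that votes wrongly.
   - Store $x$, give weight $1$ to each newly admitted rule, and rebuild the hypothesis.
3. Return the minimal CDFA equivalent to the hypothesis.

Stored vectors are classified correctly, so none is stored twice. If the longest example has length $\ell$, then $T\le\max(2,\ell^2)$, and the hypothesis has at most $(2T)^k$ states. Hence an update takes polynomial time and ends with a consistent hypothesis.

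### 3.2 Convergence of LINK

Let $L$ have at most $n$ states, where $n$ is sufficiently large. We first construct valid lattice moves. Reordering steps by the Steinitz lemma is a familiar device for reversible Petri nets; see for instance [14].

For $x,p\in\mathbb N^k$, let $\Lambda(x,p)$ be the lattice generated by
$$\{g-g' : g,g'\in[0,p],\ x+g\sim x+g'\}.$$
It grows with $x$, and $[0,p]$ meets at most $n$ of its cosets.

**Lemma 1.** *The move $(x+(2k+1)p,\ \Lambda(x,p))$ is valid.*

*Proof.* If $z=g-g'$ is a generator and $y\ge x+p$, adding $y-x-g'$ to $x+g'\sim x+g$ gives $y\sim y+z$.

Now let $y,y'\ge x+(2k+1)p$ be distinct and congruent. The generating set is symmetric, so $y'-y=z_1+\dots+z_m$ for some generators $z_j$. On the coordinates with $p_i>0$, use the norm $\max_i|z_i|/p_i$. The vectors $z_j-(y'-y)/m$ have norm at most $2$ and sum zero. By (L3), we can order the $z_j$ so that each $y+z_1+\dots+z_j$ differs by at most $2kp$ from a point of the segment from $y$ to $y'$. All these vectors are at least $x+p$, so consecutive ones are equivalent. ∎

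Put $\Lambda_t=\Lambda(0,\lfloor t/(2k+1)\rfloor)$. The box $[0,4t]$ is covered by $O(1)$ translates of $[0,\lfloor t/(2k+1)\rfloor]$. Hence
$$\text{the move }(t,\Lambda_t)\text{ is valid, and }[0,4t]\text{ meets }O(n)\text{ cosets of }\Lambda_t.\tag{1}$$

We write *polylog* for a quantity bounded by a power of $\log n$ whose exponent depends only on $k$. A set is *large* if it has at least $n/\text{polylog}$ elements. We shall pass to large subsets only a bounded number of times. Say that $y$ is *$t$-below* $y'$, and $y'$ is *$t$-above* $y$, if $y'\equiv y+g\pmod{\Lambda_t}$ for some $g\in[0,t]$.

**Lemma 2.** *Let $Y\subseteq[t,3t]$ be a large set of pairwise inequivalent vectors. Then some element of $Y$ is $t$-below all members of a large subset of $Y$, and some element of $Y$ is $t$-above all members of a large subset of $Y$.*

*Proof.* Work in $G=\mathbb Z^k/\Lambda_t$, and let $A$ be the image of $[0,3t]$. By (1), $Y$ embeds in $A$ and $|A|=O(n)$. Thus $m=\lceil2|A|/|Y|\rceil$ is polylog.

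Let $g\in[0,\lfloor t/m\rfloor]$. The sets $Y-jg$, for $0\le j<m$, lie in $A$ and have total size at least $2|A|$. Their pairwise intersections therefore have total size at least $|A|\ge|Y|$. So there is $j(g)$ with $1\le j(g)<m$ such that $y'-y=j(g)g$ in $G$ for at least $|Y|/m^2$ pairs $(y,y')\in Y^2$.

Since $(2m)^k$ translates of $[0,\lfloor t/m\rfloor]$ cover $[t,3t]$, we can choose at least $|Y|/(2m)^k$ vectors $g$ that are distinct in $G$. At least a fraction $1/m$ of them share one value $j=j(g)$. Multiplication by $j$ has a kernel of size at most $j^k$, because $G$ has $k$ generators. We thus obtain $|Y|/\text{polylog}$ distinct elements $jg$ of $G$, with $jg\in[0,t]$, each the difference of at least $|Y|/m^2$ pairs.

Hence $y$ is $t$-below $y'$ for $|Y|^2/\text{polylog}$ pairs. Both claims follow by averaging. ∎

The next proposition is the main step. As soon as a sequence is slightly longer than the number of classes, six moves account for many of its repeated classes.

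**Proposition 2.** *For every sequence of at least $n+2n/\log n$ vectors of $[0,n]^k$, there are at most six valid moves of size at most $8n$ which, inside $[0,8n]^k$, join at least $\log^2n$ terms to earlier terms.*

*Proof.* Suppose not. All paths below lie in $[0,8n]^k$, and all moves have size at most $8n$ by (L1). The *scale* of a vector $y$ is the vector $t$ obtained by rounding its nonzero coordinates down to powers of two. Then $y\in[t,2t]$, and $O(\log^kn)$ scales occur in $[0,n]^k$.

*Step 1: a large set of classes contain two terms.* Put $Q=\lceil\log^{k+5}n\rceil$. Fix a scale $t$, and let $u=\lfloor t/2\rfloor$ and $p=\lfloor t/Q\rfloor$, so that $(2k+2)p\le u$. Call $x\in[u,3t]$ *stable* if
$$\Lambda(x-(2k+2)p,\,p)=\Lambda(x,p).$$
For stable $x$, the move $(x-p,\Lambda(x,p))$ is valid by Lemma 1. It relates $x$ to every equivalent $x'\in[x-p,x+p]$, since $x-x'\in\Lambda(\min(x,x'),p)\subseteq\Lambda(x,p)$.

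Let $\nu$ be the number of points of $[0,t]$. If $p=0$, every point is stable. Otherwise $[u,3t]$ splits into maximal progressions of difference $p$. There are $O(\nu/Q)$ of them, because the first point of each has $x_i<u_i+p_i$ for some $i$. By (L2), each contains $O(\log n)$ unstable points. So $O(\nu\log n/Q)$ points are unstable.

Let $U=\Lambda_u\cap[-u,u]$. By (1), some coset of $\Lambda_u$ has $\Omega(\nu/n)$ points in $[0,u]$, whence $|U|=\Omega(\nu/n)$. A term $y$ of scale $t$ is *good* if the set $y+U\subseteq[u,3t]$ contains a stable point, and *bad* otherwise.

Bad terms in distinct cosets of $\Lambda_u$ give disjoint sets $y+U$ of unstable points. They therefore occupy $O(n\log n/Q)$ cosets. The move $(u,\Lambda_u)$ joins the terms of scale $t$ in one coset, so by our supposition there are at most $1+\log^2n$ of these. Summing over scales, the number of bad terms is $O(n\log^{k+3}n/Q)\le n/\log n$.

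For each good term $y$, choose a stable point in $y+U$. Cover $[u,3t]$ by $O(Q^k)$ translates of $[0,p]$. Consider good terms of the same scale and class whose stable points lie in the same translate. They are all joined by two moves: $(u,\Lambda_u)$, and the move belonging to one of these stable points. So they number at most $1+\log^2n$.

It follows that each class contains polylog good terms. There are at least $n+n/\log n$ good terms and at most $n$ classes. Hence a large set of classes contain two terms each.

We thus have a large index set $I$ and pairs of terms $w_i\sim w_i'$, for $i\in I$, with different pairs in different classes. Shrinking $I$, assume that all $w_i$ have scale $t$ and all $w_i'$ have scale $t'$. In what follows, $I$ remains large each time it is shrunk.

*Step 2: four moves bring both sides into one box.* By Lemma 2, there is an index $\alpha$ such that, after shrinking $I$,
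$$w_i\equiv w_\alpha+g_i\pmod{\Lambda_t},\qquad g_i\in[0,t].$$
Shrink $I$ again so that all $g_i$ have the same scale $s$. The valid moves $(t,\Lambda_t)$ and $(w_\alpha,w_\alpha')$ join $w_i$ to
$$x_i=w_\alpha'+g_i.$$
Now apply Lemma 2 to the remaining $w_i'$. It gives an index $\beta$ among them such that, after shrinking $I$,
$$w_i'\equiv w_\beta'+g_i'\pmod{\Lambda_{t'}},\qquad g_i'\in[0,t'].$$
The translation $(w_\beta',x_\beta)$ is valid, since $w_\beta'\sim w_\beta\sim x_\beta$. Together with $(t',\Lambda_{t'})$, it joins $w_i'$ to
$$x_i'=x_\beta+g_i'=w_\alpha'+g_\beta+g_i'.$$
Put $\tau=t'+s\in[0,2n]^k$. Then $x_i\sim x_i'$, and both vectors lie in $[\tau,3\tau]$.

*Step 3: the differences can be made equal.* Congruences are now modulo $\Lambda_\tau$. By (1), its cosets cut $[\tau,4\tau]$ into $O(n)$ pieces, each inside one class. The classes of the $x_i$ are distinct. Discarding at most half of $I$, we may therefore assume that each of these classes contains polylog pieces.

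By Lemma 2, there is an index $\gamma$ among those kept such that, after shrinking $I$, we have $x_\gamma\equiv x_i+h_i$ with $h_i\in[0,\tau]$. The vector $x_i'+h_i$ lies in $[\tau,4\tau]$ and satisfies
$$x_i'+h_i\sim x_i+h_i\sim x_\gamma,\qquad x_i'+h_i\equiv x_\gamma+(x_i'-x_i).$$
Since the class of $x_\gamma$ contains polylog pieces, $x_i'-x_i$ takes polylog values modulo $\Lambda_\tau$. Shrink $I$ so that it takes only one.

*Step 4: two more moves finish the proof.* By Lemma 2, there is an index $\zeta$ among those kept such that, after shrinking $I$, we have $x_i\equiv x_\zeta+h_i'$ with $h_i'\in[0,\tau]$. By Step 3, also $x_i'\equiv x_\zeta'+h_i'$. Hence the valid moves $(\tau,\Lambda_\tau)$ and $(x_\zeta,x_\zeta')$ join $x_i$ to $x_i'$.

Six valid moves now join $w_i$ to $w_i'$ for all $i\in I$. Since $|I|\ge\log^2n$, this is a contradiction. ∎

*Proof of Theorem 1.* Each mistake causes a vector to be stored. Suppose that $\lceil n+3n/\log n\rceil\le2n$ vectors are stored, and consider the run up to that moment. Throughout it, $N\le4n^2$.

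Call a stored vector $x$ *spurious* if $V(x)$ was correct when $x$ was stored. On a vector $x$ that is not yet stored, the hypothesis gives $V(\hat x)$. This equals $V(x)$ if all coordinates of $x$ are below $T$. It also equals $V(x)$ if $N!\le T$, for then $\rho(\hat x)=\rho(x)$ for the fold of every rule. So storing a spurious vector at least squares $T$, at a moment when $T<(4n^2)!$. There are therefore $O(\log n)$ spurious vectors.

Discard them and the first $\lceil\sqrt{8n}\rceil$ stored vectors. Apply to the rest a valid fold with all $c_i+d_i\le n$. Proposition 2 gives a valid rule of size $8n$ that links at least $\log^2n$ of the remaining vectors to earlier stored vectors. This rule has been admitted when they arrive, and it never votes wrongly. Its weight thus reaches $2^{\log^2n}$.

Weights are updated only when the wrong voters weigh at least as much as the correct ones, so an update cannot increase the total weight. The total is therefore at most the number of admitted rules, which is $n^{O(k^2)}$. This is a contradiction for large $n$. Small targets are covered too, since $n$ was only an upper bound on the number of states.

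On a complete presentation, the last hypothesis misclassifies no word, so the last output is the minimal CDFA of $L$. Proposition 1 gives the lower bound. ∎

By the conversion of mistake bounds into sample bounds [15], the class is also PAC-learnable in polynomial time, for fixed $k$, from $O((n+\log(1/\delta))/\epsilon)$ random examples.

## 4 Inference from Characteristic Samples

From now on $k$ is part of the input, and constants are absolute unless stated otherwise.

**Proposition 3.** *The lower bounds of Theorem 2 hold.*

*Proof.* We use the averaging argument of Kirkpatrick, Simon and Zilles [13]. Suppose that every subset of a finite set $W\subseteq\mathbb N^k$ is a language with at most $n$ states. If two subsets differ only in $w$, one of their characteristic samples contains a word with vector $w$. Otherwise the union of the two samples would be a sample of both languages. Averaging over these $|W|2^{|W|-1}$ pairs, some characteristic sample has at least $|W|/2$ words. The set $W=\{je_1:0\le j\le n-2\}$ gives $(n-1)/2$.

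For the second bound, we may now assume that $r\ge16$ and that $n$ is large. Let $d$ be least with $\binom kd>n/4$. For $d_1=\lceil\log n/\log r\rceil$ we have $\binom k{d_1}\ge r^{d_1}\ge n$, so
$$d\le2\log n/\log r\le k/32.$$
Also $k^d>n/4$ and $\log^2k\le\log n$, so $d\ge\frac12\log k$. By minimality of $d$,
$$\binom{\lfloor k/4\rfloor}{d}\le4^{-d}\binom kd\le4^{-d}k\binom k{d-1}\le\frac n4.$$
Let $h$ be largest with $\binom hd\le n/4$. Then $4d\le k/8\le h<k$ and $\binom hd\ge\frac12\binom{h+1}d\ge n/8$.

Put $\ell=\lfloor\frac12\log n\rfloor$ and $m=\lceil h/\ell\rceil$. Sort the $(d+2)$-subsets of $\{1,\dots,h\}$ by their sum modulo $m$, and let $W$ consist of the indicator vectors of the largest group.

Consider the residuals of any language contained in $W$. Words of length at most $d$ give at most $2\binom hd\le n/2$ nonempty residuals. The residual of a word of length $d+1$ is a set of letters whose indices are at most $h$ and lie in one residue class. There are at most $m2^\ell\le k\sqrt n$ such sets. Every other residual is empty or contains only the empty word. The total is at most $n$. Finally,
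$$|W|\ge\frac1m\binom h{d+2}=\Omega\Big(\frac{nk\log n}{d^2}\Big)=\Omega(nr\log^2r).\qquad∎$$

### 4.1 Description of the Algorithm VOTE

VOTE extends the labels of the sample to a function $f:\mathbb N^k\to\{0,1\}$, one vector at a time. Scanning an array in monomial order and voting on its unknown entries are ideas from algebraic decoding [18,5]. Halving along smallest counterexamples appears in [3]. Our saving comes from making each wrong vote halve many sets of candidates at once.

Let $\prec$ order $\mathbb N^k$ first by $|x|$ and then lexicographically. This order is preserved by translation. Let $w^+$ be the successor of $w$. For a function $f$, define
$$C_w(b)=\{u\prec b: f(u+v)=f(b+v)\text{ whenever }b+v\prec w\},\qquad K_w=\{b:C_w(b)=\emptyset\}.$$
These sets depend only on the values of $f$ below $w$. As $w$ increases, $C_w(b)$ shrinks and $K_w$ grows. The definition gives
$$u\in C_w(b)\ \Longrightarrow\ C_w(u)\subseteq C_w(b)\ \text{ and }\ u+z\in C_w(b+z)\text{ for all }z\in\mathbb N^k.\tag{2}$$
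In particular, $K_w$ is downward closed under $\le$. It contains $0$, and for $w\ne0$ all its elements precede $w$.

For $D\ge1$, put $\varepsilon(D)=\frac12\min(1,\sqrt{k/D})$ and $\theta(D)=D\varepsilon(D)$. Then $\varepsilon$ is nonincreasing and $\theta$ is increasing. Let $P(0)=\emptyset$, and for $w\ne0$ let
$$P(w)=\{w-je_i:1\le i\le k,\ 1\le j\le\lceil\varepsilon(|w|)w_i\rceil\}.$$
Thus $|P(w)|\ge\theta(|w|)$. If $u=w-je_i\in P(w)$, then $j<\varepsilon(|w|)(u_i+j)+1$, and so
$$j<2\varepsilon(|u|+1)u_i+2\le u_i+2.\tag{3}$$

For a nonempty finite downward closed set $K$, let $K^*$ consist of all $w$ such that at least half of $P(w)$ lies in $K$. This set contains $K$ and grows with $K$. By (3), it can be listed in time polynomial in $k$ and $|K|$, and its elements satisfy $|w|\le2|K|-1$.

We also pair up the vectors. The *partner* $\bar w$ of $w$ is obtained by flipping the last binary digit of $w_i$, where $i$ is the first index maximising $\lfloor w_i/2\rfloor$. As in [13], one example will convey both labels of a pair.

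Suppose that $f$ is defined below $w$, and put $K=K_w$. We define $f(w)$ by the first applicable case.

- **(F1)** If $w$ occurs in the sample, $f(w)$ is its label.
- **(F2)** Let $w\in K^*$. If $\bar w$ occurs in the sample with label $c$, put $f(w)=c$ when $\bar w\prec w$, and $f(w)=1-c$ when $w\prec\bar w$. If $\bar w$ does not occur, put $f(w)=0$.
- **(F3)** Let $w\notin K^*$. Start from $y=w$, and replace $y$ by the least element of $P(y)\setminus K^*$ as long as there is one. The *voters* are the elements of the final set $P(y)\setminus K$. Each voter $b$ votes for the majority value of $f(u+w-b)$ over $u\in C_w(b)$. Then $f(w)$ is the majority of the votes. Ties go to $0$.

In (F3) there are more than $\theta(|y|)/2$ voters. Each lies in $K^*\setminus K$ and satisfies $b\le y\le w$.

For $w\ne0$, let $H_w$ be the DFA with state set $K_w$, initial state $0$, label $f(q)$ at state $q$, and transitions
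$$\delta(q,a_i)=\min\big(C_w(q+e_i)\cup\{q+e_i\}\big).$$
This minimum belongs to $K_w$ by (2). For states $p,q$, let $s(p,q)$ be the least vector of a word separating them in $H_w$, or $\infty$ if there is none. Let $E(H_w)$ consist of the vectors of the sample, the set $K_w^*$, and all finite sums $b+s(p,q)$ in which $b\in K_w^*$ or $b=q'+e_i+e_j$ with $q'\in K_w$.

**Algorithm 2.** VOTE

1. Let $B$ be one plus the total length of the sample. Compute $f(0)$ and put $w=0^+$.
2. **while** $E(H_w)$ has an element $x\succeq w$ **do**
   - Take the least such $x$, compute $f(x)$, and put $w=x^+$.
   - Build $H_w$. As soon as it has more than $B$ states, return the default automaton.
3. Return $H_w$.

The default automaton is defined as follows. If the sample has $m$ distinct vectors, choose integers $c_1,\dots,c_k\in[0,m^2]$ in turn, so that vectors differing in their first $j$ coordinates have different sums $\sum_{i\le j}c_ix_i$. Each pair of vectors forbids at most one value of $c_j$, so this is possible. The automaton counts $\sum_ic_ix_i$, saturating at $m^2B+1$, and accepts the values of the positive examples. Its language is commutative and consistent with the sample.

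### 4.2 Running Time of VOTE

A DFA is *correct below $w$* if it agrees with $f$ on every word whose vector precedes $w$.

**Lemma 3.** *Let $w\ne0$.*

*(i) A word with vector $b$ leads in $H_w$ to a state of $C_w(b)\cup\{b\}$. In particular, $H_w$ is correct below $w$.*

*(ii) Every DFA correct below $w$ has at least $|K_w|$ states.*

*(iii) If $H_w$ is correct below $x\succeq w$, then $H_x=H_w$.*

*Proof.* Part (i) follows from (2) by induction on the word.

For (ii), let $u\prec b$ lie in $K_w$. Some $v$ satisfies $u+v\prec b+v\prec w$ and $f(u+v)\ne f(b+v)$. Hence words with vectors $u$ and $b$ lead to different states.

For (iii), part (ii) gives $K_x=K_w$. Let $q'=\delta(q,a_i)\ne q+e_i$. By (i), some words with vectors $q'$ and $q+e_i$ lead to the same state of $H_w$. Correctness below $x$ then gives $q'\in C_x(q+e_i)$. This set has only shrunk, so $q'$ is still its minimum. ∎

**Proposition 4.** *VOTE runs in polynomial time. If $|K_w|\le B$ for all $w$, it returns the minimal DFA of the commutative language defined by $f$. Otherwise it returns the default automaton.*

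*Proof.* Let $H=H_w$, and let $h(u)$ be its state after $a_1^{u_1}\cdots a_k^{u_k}$. Since $H$ is correct below $w$, for $u\prec b$ we have
$$u\in C_w(b)\iff b+s(h(u),h(b))\succeq w.\tag{4}$$

*The jumps are sound.* Let $x$ be the least vector of a word on which $H$ disagrees with $f$. By Lemma 3, $x\succeq w$ and $H_x=H$. We claim that $x\in E(H)$.

Suppose first that $H$ gives different labels to two words with vector $x$. Then it does so for two such words of the form $ya_ia_jz$ and $ya_ja_iz$. Let $q$ be the state after $y$, and put $v=s(\delta(q,a_ia_j),\delta(q,a_ja_i))$. By Lemma 3(i), $q+e_i+e_j+v\preceq x$, and $H$ gives different labels to two words with this vector. It errs on one of them, so $x=q+e_i+e_j+v\in E(H)$.

Otherwise $H$ errs on all words with vector $x$. If (F1) or (F2) defines $f(x)$, then $x\in E(H)$. If (F3) does, some voter $b\in K_w^*$ and some $u\in C_x(b)$ satisfy $f(u+x-b)=f(x)$. A word with vector $x-b$ then separates $h(u)$ from $h(b)$. Together with (4) at $x$, this gives $x=b+s(h(u),h(b))\in E(H)$.

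The claim shows that the automaton does not change during a jump. It also shows that $H$ is correct everywhere when the loop ends. In that case $H$ is minimal, and $K_w$ never grows again, by Lemma 3(ii).

*Each iteration is polynomial.* The vectors $s(p,q)$ are found by a shortest-path computation on pairs of states, with weights ordered by $\prec$. When finite, they satisfy $|s(p,q)|\le B$. So $E(H)$ can be listed, and its vectors have polynomially bounded entries.

To evaluate the vote of $b$ at $x$, we count, for each state $q$, the vectors $u\prec b$ with $h(u)=q$. This is done by dynamic programming over the coordinates, keeping the state reached, the sum of the coordinates so far, and their lexicographic comparison with those of $b$. By (4), the state $h(u)$ determines whether $u\in C_x(b)$. It also determines $f(u+x-b)$. Hence $f(x)$ is computable in polynomial time.

Next, $u\in C_{x^+}(b)$ holds exactly when $u\in C_x(b)$ and either $b\not\le x$ or $f(u+x-b)=f(x)$. With this test, build $H_{x^+}$ from the state $0$. Repeatedly take the least untreated vector $q+e_i$, where $q$ is a state already found, and compare it with the smaller states. All smaller states have been found by then, since $K_{x^+}$ is downward closed. A nonempty set $C_{x^+}(b)$ has a state as its minimum, so these comparisons suffice.

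*There are polynomially many iterations.* The state set only grows, and the target of each transition only increases. So the automaton changes at most $B+kB^2$ times. While it equals $H$, each element of $E(H)$ is visited at most once. ∎

### 4.3 Convergence of VOTE

Let $L$ have $n$ states. Define the sets $C_w(b)$ and $K_w$, and the votes of (F3), using the indicator function of $L$. Let $S$ consist of the least vector of each class. Then $|S|=n$ and $S=\bigcup_wK_w$, so $S$ is downward closed.

Call $w$ an *error* if $w\notin K_w^*$ and (F3) gives it the wrong label. The characteristic sample of $L$ contains one labelled word for each of the following vectors:

1. every error;
2. for each pair $\{w,\bar w\}$ meeting $S^*$, its smaller member if the two labels agree, and its larger member if they differ;
3. the vector $ne_1$.

**Proposition 5.** *On every sample of $L$ containing these words, VOTE returns the minimal DFA of $L$.*

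*Proof.* We show by induction on $w$ that $f$ is the indicator function of $L$. Case (F1) is immediate. In case (F2), $w\in S^*$ is absent from the sample, so condition 2 has put $\bar w$ there, and the decoding is correct. In case (F3), $w$ is not an error, by condition 1. Finally, $|K_w|\le n\le B$ by condition 3, and Proposition 4 applies. ∎

*Proof of Theorem 2.* In view of Propositions 3–5, it remains to measure this sample.

Put $\varphi(D)=\log\binom{k+D}k$. If a voter $b$ is wrong at $w$, then $|C_{w^+}(b)|\le\frac12|C_w(b)|$. It votes only while this set is nonempty, so it is wrong at most $1+\varphi(|b|)$ times. At an error, at least $\theta(|y|)/4$ voters are wrong, and each has $\theta(|b|)\le\theta(|y|)$. Charging $4/\theta(|b|)$ to each wrong voter shows that the number of errors is at most
$$\sum_{b\in S^*\setminus\{0\}}\frac{4(1+\varphi(|b|))}{\theta(|b|)}.\tag{5}$$

For a wrong voter $b$ at $w$, the vector $w-b$ is the least one separating $b$ from some $u\in C_w(b)$. Thus $|w-b|\le n$. Elements of $S^*$ have $|b|\le2n-1$, so all words of the sample have length at most $3n$.

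*Part (a).* Put $g(D)=\log(2+k/D)$. For $D\le k$ we use $\varphi(D)\le D\log(e(1+k/D))$, and for $D\ge k$ we use $\varphi(D)\le k\log(e(1+D/k))$. In both cases the summand of (5) is $O(g(|b|))$. As $g\ge1$, the whole sample has size $O\big(1+\sum_{b\in S^*\setminus\{0\}}g(|b|)\big)$.

Every nonzero $b\in S^*$ has at least $\theta(|b|)/2$ elements of $P(b)$ in $S$. Conversely, let $u\in S$ and $D_u=|u|+1$. By (3), $u$ lies in $P(b)$ for at most $2\theta(D_u)+2k$ vectors $b$, all with $|b|\ge D_u$. Put $\psi(x)=(1+x)\log(2+x)$. Double counting gives
$$\sum_{b\in S^*\setminus\{0\}}g(|b|)\le4\sum_{u\in S}\Big(1+\frac k{\theta(D_u)}\Big)g(D_u)\le12\sum_{u\in S}\psi(k/D_u).$$

Let $\mu=\log(2+r)$ and $d_0=(\log n)/(16\mu)$, so that $k/d_0=16r\mu$. The number of vectors with $|u|\le d_0$ is at most
$$\big(e(1+k/d_0)\big)^{d_0}\le2^{8\mu d_0}=\sqrt n.$$
They contribute at most $\sqrt n\,\psi(r\log n)=O(n\psi(r))$ to the last sum. The other vectors contribute at most $n\psi(16r\mu)=O(n(1+r\mu)\mu)$. Since $1\le\mu\le1+r$, both contributions are $O(n(1+r\mu^2))$.

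*Part (b).* Fix $k$. Let $Z$ be the set of $w\notin S$ such that $w\in S^*$ or $\bar w\in S$. Condition 2 contributes at most $n/2+|Z|$ words. We show that $|Z|=o(n)$.

Let $D_0$ be a large constant, and put $\eta=\varepsilon(D_0)+4k/D_0\le\frac12$. Take $w\in Z$ with $|w|=D\ge D_0$. We claim that some $w-je_i\in P(w)\cap S$ has $w_i\ge D/(4k)$. If $w\in S^*$, this holds because the smaller coordinates account for at most $\theta(D)/4+k<|P(w)|/2$ elements of $P(w)$. If $\bar w\in S$, then $\bar w=w-e_i$ with $w_i\ge D/k-1$, and the claim holds again.

For this $i$ and $j$ we have $1\le j\le\eta w_i$. The line through $w$ in direction $i$ meets $S$ in an initial segment of $\ell$ points, where $(1-\eta)w_i<\ell\le w_i$. A line with $\ell$ points of $S$ therefore carries at most $2\eta\ell+1\le4\eta\ell$ such vectors $w$. Summing over lines and directions,
$$|Z|\le D_0^k+4\eta kn.$$
Since $\eta\to0$ as $D_0\to\infty$, we obtain $|Z|=o(n)$.

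In particular, $|S^*|=n+o(n)$. The summand of (5) tends to $0$ as $|b|\to\infty$, so the number of errors is $o(n)$ as well. The sample thus has at most $n/2+o(n)$ words. ∎

## 5 Conclusions

Over a fixed alphabet, commutative regular languages can be inferred in polynomial time with asymptotically one mistake per state of the minimal DFA, or from half a chosen example per state. Neither constant can be lowered. The optimal size of characteristic samples stays linear in $n$ up to alphabets of logarithmic size, and we have determined its order for all $k\le2^{\sqrt{\log n}}$. For larger alphabets the upper bound still holds, but we do not claim that it is optimal.

The results are theoretical. The exponent in the running time of LINK is $O(k^2)$, and we have made no experiments. Reaching the same mistake bound with a practical algorithm remains open.
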